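\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\vea}{\ve a}
\newcommand{\veb}{\ve b}
\newcommand{\veg}{\ve g}
\newcommand{\vel}{\ve l}
\newcommand{\veu}{\ve u}
\newcommand{\vew}{\ve w}
\newcommand{\vex}{\ve x}
\newcommand{\vth}{\ve\theta}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\rank}{\mathrm{rank}}

\begin{document}
\title{Block-structured Integer Programming with Large Coefficients:
Guess the Tightest Brick}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Block-structured IP: Guess the Tightest Brick}
\institute{}
\maketitle

\begin{abstract}
We study 4-block $n$-fold integer programs whose diagonal block
$A\in\Z^{s_A\times t_A}$ has a one-dimensional kernel. Let $t_B$ be the
number of global variables and $\Delta$ the largest absolute value of a
matrix entry. Chen, Chen and Zhang showed that when $t_A=s_A+1$ and
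$\rank(A)=s_A$, such programs are solvable in time
$(t_A+t_B)^{O(t_A+t_B)}\cdot n^{O(t_A)}\cdot\poly(\log\Delta)$. Their proof
handles the box constraints through three nested enumerations.

We give a short proof with a single guess: for each of the $2t_A$ box
constraints of a brick, guess the brick in which it has the least slack.
The other bricks can then be treated as continuous. A separate short
reduction shows that the problem is W[1]-hard for the parameter $t_A+t_B$,
and that under the Exponential Time Hypothesis the exponent $O(t_A)$ cannot
be improved to $o(t_A)$.
\end{abstract}

\section{Introduction}

An \emph{integer program} (IP) is a problem of the form
\begin{equation}\label{eq:ip}
\max\{\vew\cdot\vex : H\vex=\veb,\ \vel\le\vex\le\veu,\ \vex\in\Z^N\}
\end{equation}
with integer data. Write $\Delta$ for the largest absolute value of an
entry of $H$. When $N$ is small, the algorithms of Lenstra~\cite{Len} and
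Kannan~\cite{Kan} solve~\eqref{eq:ip} with only a polynomial dependence on
$\log\Delta$. This paper concerns a class of programs with many variables
for which the same dependence is possible.

\smallskip
\noindent\textbf{Block-structured IP.}
Program~\eqref{eq:ip} is a \emph{4-block $n$-fold IP} if
\[
H=\begin{pmatrix}
C&D&\cdots&D\\
B&A&&\\
\vdots&&\ddots&\\
B&&&A
\end{pmatrix},
\]
with $n$ copies of $A$ and zeros in the blank positions. The block
$X\in\{A,B,C,D\}$ has $s_X$ rows and $t_X$ columns. Dropping the first
block column (the case $B=C=0$) leaves an \emph{$n$-fold IP}.

\smallskip
\noindent\textbf{Related work.}
Hemmecke, K\"oppe and Weismantel~\cite{HKW} solved 4-block $n$-fold IP in
polynomial time for fixed blocks. Jansen, Ohnesorge and
Wambsganz~\cite{JOW} and, independently, Kouteck\'y, Lassota and
Ligthart~\cite{KLL} recently proved it fixed-parameter tractable (FPT) in
the block dimensions and $\Delta$. These papers and their
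predecessors~\cite{CKLPP,ER,LL} admit large entries in some blocks.
However, they all keep the largest entry of $A$ as a parameter, so their
theorems do not cover our setting.

Large entries in $A$ were studied by Chen, Chen and Zhang~\cite{CCZ}. They
gave short proofs that $n$-fold IP is NP-hard for $A=(1,1,\Delta)$ and that
4-block $n$-fold IP is FPT in $t_A+t_B$ for $A=(1,\dots,1)$. Their main
theorem~\cite[Theorem~4]{CCZ} treats the case $t_A=s_A+1$,
$\rank(A)=s_A$. Its proof, the only one we know of, describes each brick
(the variables of one copy of $A$) by a single integer. It then splits the
coordinates of the first brick into quotients and remainders, and
enumerates intervals for the remainders, intervals for the pairwise
differences of the quotients, and the stopping point of a greedy algorithm.

\smallskip
\noindent\textbf{Our contributions.}
We prove two independent results for the case $t_A=s_A+1$, $\rank(A)=s_A$.
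\begin{itemize}
\item The main one is a simpler proof of the theorem of Chen, Chen and
Zhang, with the same running time (Theorem~\ref{thm:main}). We guess, for
each box constraint, the brick in which it has the least slack. This
replaces the quotients, the remainders and all three enumerations.
\item The problem is W[1]-hard for the parameter $t_A+t_B$
(Theorem~\ref{thm:hard}). Unless $\mathrm{FPT}=\mathrm{W}[1]$, the FPT
algorithm asked for at the end of~\cite{CCZ} therefore does not exist.
\end{itemize}

Several ingredients of the first proof are known. Step~1 is the
substitution of~\cite{CCZ}. Relaxing most variables and restoring their
integrality afterwards is how~\cite{CCZ} treats $A=(1,\dots,1)$, and the
same device appears in~\cite{CKLPP,ER}. Rounding a right-hand side is a
Chv\'atal--Gomory cut~\cite{Chv}. For each fixed $k$, the
inequalities~\eqref{eq:box} below have the form of a mixing set~\cite{GP},
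and splitting such sets into a few easy pieces is an established
technique~\cite{CW}. What we add is the split by least slack, and the
observation that it makes the relaxation exact for this problem.

\section{Preliminaries}

\noindent\textbf{Notation.}
Let $[n]=\{1,\dots,n\}$. We split $\vex$ into the global part
$\vex^0\in\Z^{t_B}$ and the \emph{bricks}
$\vex^1,\dots,\vex^n\in\Z^{t_A}$, and split $\vew,\vel,\veu$ in the same
way. The equations of~\eqref{eq:ip} then read
\[
C\vex^0+D\sum_{i=1}^n\vex^i=\veb^0,\qquad
B\vex^0+A\vex^i=\veb^i\quad(i\in[n]).
\]

\noindent\textbf{Input size.}
As in~\cite{CCZ}, the bounds $\vel,\veu$ are finite. We state running
times in terms of the binary length $\varphi$ of the instance. The
convention in~\cite{CCZ} is that the entries of $\veb,\vel,\veu$ have
absolute value at most $2^{O(n\log n)}\Delta^{O(n)}$, and that $s_D$ and
the length of the entries of $\vew$ are suppressed.\footnote{Both can also
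be removed by polynomial-time preprocessing. Gaussian elimination detects
an inconsistency or leaves at most $t_A+t_B$ rows in $(C\ D)$. Given an
integer $R\ge1$, the algorithm of Frank and Tardos~\cite{FT} replaces
$\vew$ by an integer vector of length $\poly(N,\log R)$ while preserving
the sign of $\vew\cdot\ve z$ for all integer $\ve z$ with
$\|\ve z\|_1<R$. Taking $R=\|\veu-\vel\|_1+1$ preserves the optimal
solutions.} Under that convention,
$\varphi=\poly(n,t_A+t_B,\log\Delta)$.

The main proof needs two classical tools. Both also occur in~\cite{CCZ},
the first in the guise of the Smith normal form.

\smallskip
\noindent\textbf{Hermite normal form~\cite{KB}.}
Let $A\in\Z^{s\times(s+1)}$ have rank $s$. In polynomial time one can find
a unimodular matrix $V$ such that $AV=(T\ \ \ve 0)$ with $T$ square and
nonsingular. The last column $\vth\neq\ve 0$ of $V$ therefore satisfies
\[
\{\ve z\in\Z^{s+1}:A\ve z=\ve 0\}=\Z\vth .
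\]
Moreover, $A\ve z=\ve d$ has an integer solution exactly when
$T^{-1}\ve d$ is integral, and then $V\binom{T^{-1}\ve d}{0}$ is one.

\smallskip
\noindent\textbf{Mixed integer programming~\cite{Len,Kan}.}
Consider a bounded rational mixed integer linear program of binary length
$L$, with $p$ integer variables and any number of real variables. The
algorithm of Lenstra and Kannan finds an optimal solution, or reports
infeasibility, in time $p^{O(p)}\cdot\poly(L)$.

\section{Hardness result}

We first show that the factor $n^{O(t_A)}$ in the running time cannot be
avoided. Section~\ref{sec:alg} does not depend on this section. We use
that finding a $k$-clique in a graph with $\nu$ vertices is
W[1]-hard~\cite{DF}, and that under the Exponential Time Hypothesis (ETH)
it has no $f(k)\nu^{o(k)}$-time algorithm for any computable
$f$~\cite{CHKX}.

\begin{theorem}\label{thm:hard}
Feasibility of 4-block $n$-fold IP with $t_A=s_A+1$ and $\rank(A)=s_A$ is
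W[1]-hard for the parameter $t_A+t_B$. Under ETH, it cannot be decided in
time $f(t_A+t_B)\cdot\varphi^{o(t_A)}$ for any computable $f$.
\end{theorem}

\begin{proof}
Let $G$ be a simple graph on $[\nu]$ with at least one edge, and let
$2\le k\le\nu$. The global variables are $v_1,\dots,v_k\in[\nu]$. Every
brick has its own variables $y,p_1,\dots,p_k,q_1,\dots,q_k$, subject to
\[
p_h=\nu y+v_h,\qquad q_h=\nu y-v_h\qquad(h\in[k]).
\]
Thus $A=(-\nu\ve 1\ \ I_{2k})$ has full row rank, $t_A=s_A+1=2k+1$ and
$t_B=k$.

Create one brick for every tuple $(h,h',a,b)$ with $1\le h<h'\le k$ and
$\{a,b\}\in E(G)$. In this brick, $y$ ranges over $\{0,1\}$ and the other
variables over $[-\nu,2\nu]$, except that four upper bounds are lowered:
\[
p_h\le\nu+a,\qquad q_h\le\nu-a,\qquad
p_{h'}\le\nu+b,\qquad q_{h'}\le\nu-b .
\]
The value $y=0$ is always possible, while $y=1$ is possible exactly when
$v_h=a$ and $v_{h'}=b$. So for each pair $h<h'$, exactly one brick can take
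$y=1$ if $v_h$ and $v_{h'}$ are adjacent, and none can otherwise.

Finally, use $C=0$ and $D=(1,0,\dots,0)$ to require that the $y$-variables
sum to $\binom k2$. The program is feasible if and only if $G$ has a
$k$-clique. Since $t_A+t_B=3k+1$ and $\varphi=\poly(\nu)$, both claims
follow. \qed
\end{proof}

\section{Algorithms for 4-block $n$-fold IP}\label{sec:alg}

We now prove the main theorem of Chen, Chen and Zhang.

\begin{theorem}\label{thm:main}
Suppose that $t_A=s_A+1$ and $\rank(A)=s_A$. Then 4-block $n$-fold IP is
solvable in time
\[
(t_A+t_B)^{O(t_A+t_B)}\cdot n^{2t_A}\cdot\poly(\varphi).
\]
Under the input convention of~\cite{CCZ}, this is
$(t_A+t_B)^{O(t_A+t_B)}\cdot n^{O(t_A)}\cdot\poly(\log\Delta)$.
\end{theorem}

\begin{proof}
\textbf{Step 1. Describe each brick by one integer.}

Compute a generator $\vth$ of the integer kernel of $A$, and integer
vectors $\vea^i$ with $A\vea^i=\veb^i-\veb^1$ and $\vea^1=\ve 0$. Every
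feasible $\vex$ satisfies $A(\vex^i-\vex^1)=\veb^i-\veb^1$. So the program
is infeasible if some $\vea^i$ does not exist, and otherwise we may
substitute
\[
\vex^i=\vex^1+\vea^i+y_i\vth,\qquad y_i\in\Z,\quad y_1=0 .
\]
Let $\veg_1,\dots,\veg_{2t_A}$ be the unit vectors of $\Z^{t_A}$ and their
negatives. The box constraints of brick $i$ are integer upper bounds on the
numbers $\veg_k\cdot(\vex^i-\vea^i)$. Call these bounds $c_{i,k}$, and put
$\gamma_k=\veg_k\cdot\vth$. With one more variable $\sigma$, the program
becomes
\begin{subequations}
\begin{align}
(\mathrm{IP}_1):\quad\max\ \
&\vew^0\cdot\vex^0+\textstyle\sum_{i=1}^n
   \vew^i\cdot(\vex^1+\vea^i+y_i\vth)\notag\\
&C\vex^0+D\big(n\vex^1+\textstyle\sum_{i=1}^n\vea^i+\sigma\vth\big)
   =\veb^0,\\
&B\vex^0+A\vex^1=\veb^1,\qquad\vel^0\le\vex^0\le\veu^0,\qquad y_1=0,\\
&y_1+\dots+y_n=\sigma,\label{eq:sum}\\
&\veg_k\cdot\vex^1+\gamma_ky_i\le c_{i,k}
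   \qquad(i\in[n],\ k\in[2t_A]),\label{eq:box}
\end{align}
\end{subequations}
where $\vex^0,\vex^1,\sigma,y_1,\dots,y_n$ are integral.

\smallskip
\noindent\textbf{Step 2. Guess the tightest bricks.}

The bounds that~\eqref{eq:box} puts on $y_i$ may be fractional, and they
cannot be rounded in advance because they depend on $\vex^1$. When we
compare the slacks of two bricks, however, $\vex^1$ cancels.

Fix $J=(j_1,\dots,j_{2t_A})\in[n]^{2t_A}$. Let $r_{i,k}$ be
$c_{i,k}-c_{j_k,k}$ rounded down to a multiple of $|\gamma_k|$, with no
rounding if $\gamma_k=0$. Define $(\mathrm{MIP}[J])$ from
$(\mathrm{IP}_1)$ by replacing~\eqref{eq:box} with
\begin{subequations}
\begin{align}
\veg_k\cdot\vex^1+\gamma_ky_{j_k}&\le c_{j_k,k}
   &&(k\in[2t_A]),\label{eq:tight}\\
\gamma_k(y_i-y_{j_k})&\le r_{i,k}
   &&(i\in[n],\ k\in[2t_A]),\label{eq:diff}
\end{align}
\end{subequations}
and by requiring only $\vex^0,\vex^1,\sigma,y_{j_1},\dots,y_{j_{2t_A}}$ to
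be integral.
\begin{enumerate}
\item[(i)] \emph{Every integral solution of $(\mathrm{MIP}[J])$ is feasible
for $(\mathrm{IP}_1)$.} Indeed, the sum of~\eqref{eq:tight}
and~\eqref{eq:diff} implies~\eqref{eq:box}.
\item[(ii)] \emph{Every solution of $(\mathrm{IP}_1)$ is feasible for some
$(\mathrm{MIP}[J])$.} Let $j_k$ be an index $i$ that minimizes
$c_{i,k}-\gamma_ky_i$. Then $\gamma_k(y_i-y_{j_k})\le c_{i,k}-c_{j_k,k}$
for all $i$. The left side is an integer multiple of $\gamma_k$,
so~\eqref{eq:diff} holds. Inequality~\eqref{eq:tight} is a case
of~\eqref{eq:box}.
\end{enumerate}

\noindent\textbf{Step 3. Solve and round.}

Any solution of $(\mathrm{MIP}[J])$ can be made integral without lowering
its value. To see this, hold fixed every variable whose value is an
integer. This includes $y_1$ and all the $y_{j_k}$. Apart
from~\eqref{eq:sum}, a fractional $y_i$ is constrained only by the
inequalities~\eqref{eq:diff} with $\gamma_k\ne0$. Each of them bounds $y_i$
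from one side by the integer $y_{j_k}+r_{i,k}/\gamma_k$. They therefore
remain valid while $y_i$ moves between its floor and its ceiling.

If some $y_i$ is fractional, then by~\eqref{eq:sum} so is another variable
$y_{i'}$. Name the two so that $\vew^i\cdot\vth\ge\vew^{i'}\cdot\vth$.
Raise $y_i$ and lower $y_{i'}$ at the same rate until one of them becomes
an integer. The solution stays feasible and its value does not drop. After
at most $n$ such moves it is integral.

The algorithm solves $(\mathrm{MIP}[J])$ for every $J$ and rounds the best
solution found. The result is feasible for $(\mathrm{IP}_1)$ by~(i) and
optimal by~(ii). If every $(\mathrm{MIP}[J])$ is infeasible, then by~(ii)
so is $(\mathrm{IP}_1)$.

There are $n^{2t_A}$ programs. Each has length $\poly(\varphi)$ and at most
$t_B+3t_A+1$ integer variables. Each is bounded, since its constraints
imply $\vel\le\vex\le\veu$ and $\vth\ne\ve 0$. The algorithm of Lenstra and
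Kannan now gives the stated time. \qed
\end{proof}

Taking $t_A=2$ gives the bound $t_B^{O(t_B)}\cdot\poly(n,\log\Delta)$
of~\cite[Theorem~5]{CCZ} for nonzero $A\in\Z^{1\times2}$.

For completeness we add the faster bound for $n$-fold IP, which needs no
guess. The argument is that of~\cite[Theorem~6]{CCZ}, with selection in
place of sorting.

\begin{theorem}\label{thm:nfold}
Suppose that $t_A=s_A+1$ and $\rank(A)=s_A$. Then $n$-fold IP is solvable
with $n\cdot\poly(t_A,\log\Delta)$ arithmetic operations.
\end{theorem}

\begin{proof}
Find integer vectors $\vea^i$ with $A\vea^i=\veb^i$, or report
infeasibility, and substitute $\vex^i=\vea^i+y_i\vth$. The box of brick $i$
confines the integer $y_i$ to an interval with integer endpoints; stop if
it is empty. The remaining constraint is
\[
\Big(\sum_{i=1}^n y_i\Big)D\vth=\veb^0-D\sum_{i=1}^n\vea^i .
\]
If $D\vth=\ve 0$, check this equation and optimize each $y_i$ separately.
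Otherwise the equation is unsolvable or prescribes $\sum_i y_i$. The
prescribed value is attainable exactly when it is an integer between the
sum of the lower endpoints and the sum of the upper endpoints. In that
case, start at the lower endpoints and raise the variables, in
nonincreasing order of $\vew^i\cdot\vth$, until the sum is reached. This is
the greedy optimum of a continuous knapsack problem with unit weights, and
it is integral. Repeated median selection computes it with $O(n)$
operations~\cite{BZ}. \qed
\end{proof}

\section{Conclusion}

When $A$ has a one-dimensional kernel, the box constraints of a 4-block
$n$-fold IP become easy once we know where each of them is tightest. Only
$O(t_A+t_B)$ variables then need to be integral. Under ETH, the resulting
exponent of $n$ is optimal up to a constant factor. We have not tried to
determine the best constant.

\end{document}
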